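# On the number of confounders allowed when estimating the treatment effect in the treated with a rare exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference about the average treatment effect in the treated (ATT) often rests on a logistic propensity score model and no outcome model. With a rare exposure, the number of exposed subjects is usually taken to limit the number of confounders. This paper determines the actual limit. Consider $n$ subjects, of whom $n_1$ are expected to be exposed, and $J$ confounders with an arbitrary distribution. Suppose the logistic model is correct, the outcome is bounded, and the odds of exposure are at most a constant multiple of the prevalence. Then the minimax error is
$$n_1^{-1/2}+\min\{1,(J/n)^{1/2}\}\min\{1,(J/n_1)^{1/2}\}.$$
For any fixed $\epsilon>0$, this holds up to constants when $J\ge n_1^{1+\epsilon}$, and up to factors $\log n$ and $J^\epsilon$ otherwise. The usual rate $n_1^{-1/2}$ is thus attainable with up to about $\max(\sqrt n,\,n/n_1)$ confounders, which can far exceed the number exposed. If the prevalence tends to zero, the outcome variance is nondegenerate, and $J=o\{\max(\sqrt n/\log n,\,n/n_1)\}$, then a Huber-White variance that treats the weights as known gives asymptotically exact intervals for the proposed estimator.

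In contrast, when $n$ is polynomial in $n_1$, no estimator that weights outcomes using only exposures and confounders attains the usual rate uniformly beyond $J=n_1^{1/2+\epsilon}$, or is uniformly consistent beyond $J=n_1^{1+\epsilon}$. The proposed estimator is not computationally efficient. Under a standard conjecture on noisy parities, the limits on weighting also bind polynomial-time estimators.

**Keywords:** confounding, events per variable, Huber-White sandwich variance estimator, inverse probability weighting, minimax rate, rare exposure

## 1 Introduction

The ATT is a natural estimand when few people receive the exposure. A study of a newly marketed drug may find a few hundred users in a database of millions, with thousands of diagnosis and provider codes as potential confounders. Rules based on events per variable (Peduzzi et al., 1996) then allow only a small propensity score model. More unexposed subjects appear not to help, because the precision of logistic regression is governed by the number of events (Wang, 2020).

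Reifeis and Hudgens (2020) studied the inverse probability weighted (IPW) estimator of the ATT under a logistic model and no outcome model. They showed that the Huber-White variance, which treats the weights as known, can be too small or too large, and they gave a consistent variance estimator based on stacked estimating equations. Their number of confounders $J$ is fixed, and their examples deliberately avoid rare exposures. This leaves a more basic question. For which numbers of subjects, exposed subjects and confounders does their model permit valid intervals of the usual width?

Work on growing $J$ has mostly concerned common exposures. Two-step estimators acquire a first-order bias once $J$ is of order $\sqrt n$ (Cattaneo et al., 2019). For well-conditioned sub-Gaussian covariates, bias corrections extend the range to about $n^{2/3}$ (Su et al., 2023; Lin et al., 2024). Larger $J$ has been handled with a sparse propensity score (Wang and Shah, 2024), or with models for both the covariates and the outcome (Chen et al., 2024). For one categorical confounder with $J$ levels, Zeng et al. (2024) gave a lower bound of order $J/(n\log n)$. Matching does benefit from many controls, but its standard guarantee needs a Lipschitz outcome regression and more than $n_1^{J/2}$ controls (Abadie and Imbens, 2006).

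The results below show that unexposed subjects can pay for the dimension of the propensity model, even when that model cannot be estimated and the outcome regression is arbitrary. For example, if $J\ge n_1$, then a sample size of order $n_1J$ gives the usual rate. Weighting alone cannot achieve this gain.

Section 2 presents the estimator, its variance estimator and the lower bounds. Section 3 works out the resulting limits on $J$ in four scenarios, and Section 4 discusses the findings. Proofs are in the Appendices.

## 2 Methods

### 2.1 Model and Weighting Estimators

Let $(L_i,A_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(L,A,Y)$, with confounders $L\in\mathbb R^J$, binary exposure $A$ and outcome $Y$. Write $e(L)=P(A=1\mid L)$ and $m_a(L)=E(Y\mid A=a,L)$. Under causal consistency and conditional exchangeability,
$$ATT=E\{m_1(L)-m_0(L)\mid A=1\}.$$

Let $p_1\le1/2$ be the prevalence of exposure, and suppose $n_1=np_1\ge1$. Fix a constant $K\ge4$ and put $\eta=Kp_1$. The model $\mathcal P$ consists of all laws with $P(A=1)=p_1$ such that, for some $\alpha$ and almost surely,
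$$\frac{e(L)}{1-e(L)}=h(L;\alpha)=\exp(\alpha_0+\alpha_1^TL),\qquad h(L;\alpha)\le\eta,\qquad |Y|\le1.\tag{1}$$
The middle condition is positivity for the ATT. It bounds the density of $L$ in the exposed by a constant multiple of its density in the unexposed. Nothing else is assumed about the law of $L$, the coefficients $\alpha$, or the functions $m_0$ and $m_1$.

The maximal risk of an estimator $T$ is
$$R(T)=\sup_{\mathcal P}E|T-ATT|.$$

Call $T$ a *weighting estimator* if $T=c_0+\sum_ic_iY_i$, where the coefficients depend only on $(L_j,A_j)_{j\le n}$ and possibly on independent random numbers. The coefficients may have either sign. This class includes IPW with any outcome-free method of fitting the propensity score, as well as covariate matching, balancing weights and least squares regression adjustment.

### 2.2 An Estimator That Uses the Unexposed

The estimator augments IPW with a number $\hat g_i$ for each subject. These numbers need not be close to $m_0(L_i)$. They only have to agree with $m_0$ when summed against the candidate odds functions, and such sums can be learned from unexposed subjects.

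Toss independent fair coins $S_i\in\{0,1\}$. Subjects with $S_i=0$ form the training half, and the others form the analysis half. Let $\mathcal H\subset[0,\eta]^n$ be the closure of the set of vectors
$$\big(\min\{h(L_i;\alpha),\eta\}\big)_{i\le n},\qquad\alpha\in\mathbb R^{J+1}.$$
Write $\|\cdot\|$ for the Euclidean norm.

**Step 1.** Choose $\hat h\in\mathcal H$ to minimize $\sum_{S_i=0}\{A_i-h_i/(1+h_i)\}^2$.

**Step 2.** For $h\in\mathcal H$ and $g\in[-1,1]^n$, define
$$D(h,g)=\sum_{S_i=1}\frac{h_i-\hat h_i}{1+\hat h_i}\,g_i-\sum_{S_i=0}(1-A_i)(h_i-\hat h_i)Y_i,$$
$$\Psi(g)=\max_{h\in\mathcal H}\big\{|D(h,g)|-\lambda\|h-\hat h\|^2\big\}.$$
Choose $\hat g\in[-1,1]^n$ to minimize
$$\Psi(g)+\frac\kappa n\sum_{S_i=1}\{g_i-\tilde m(L_i)\}^2.\tag{2}$$
Here $\tilde m$ is any working outcome regression with values in $[-1,1]$, fitted on the training half. It is optional, and $\kappa=0$ is allowed.

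**Step 3.** With $\hat W_i=A_i+(1-A_i)\hat h_i$ and $N_1=\sum_iS_iA_i$, set
$$\widehat{ATT}=\frac1{N_1}\sum_{S_i=1}(2A_i-1)\hat W_i(Y_i-\hat g_i).\tag{3}$$
The result is truncated to $[-2,2]$, and is set to zero if $N_1=0$.

Steps 1 and 2 use the confounders of the analysis half but not its exposures or outcomes. Because $K$ may be enlarged, $\eta$ need only be an upper bound for the odds of the right order.

Several ingredients come from earlier work. Equation (3) is the usual augmented ATT estimator (Mercatanti and Li, 2014). Kim et al. (2022) observed that a predictor whose errors are orthogonal to a class of odds functions can replace weighting. Wang and Shah (2024) chose a vector of augmentation terms by matching moments from an auxiliary sample. Minimax programs over sample values are used by Hirshberg and Wager (2021) and Gu et al. (2026). The new point is the joint dependence of the error on $n$, $n_1$ and $J$, together with its optimality.

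Two values of $\lambda$ are considered. Define
$$r=\begin{cases}J\log n/(nn_1)^{1/2}&\text{if }\lambda=\eta^{-1/2},\\[2pt](J/n)^{1/2}+p_1&\text{if }\lambda=0.\end{cases}\tag{4}$$

**Theorem 1.** *For either value of $\lambda$ and any $0\le\kappa\le n_1^{1/2}$,*
$$R(\widehat{ATT})\le C\,(n_1^{-1/2}+r),$$
*where $C$ depends only on $K$.*

### 2.3 Variance Estimator

Treating both $\hat W_i$ and $\hat g_i$ as known, the Huber-White variance of (3) is
$$\hat V=\frac1{N_1^2}\sum_{S_i=1}\big\{(2A_i-1)\hat W_i(Y_i-\hat g_i)-A_i\widehat{ATT}\big\}^2.$$
No stacked equations are needed to correct it.

**Theorem 2.** *Consider any sequence of laws in $\mathcal P$ with $K$ fixed, $n_1\to\infty$, $p_1\to0$, and $E\{\mathrm{Var}(Y\mid A,L)\mid A=1\}$ bounded away from zero. Suppose $n_1^{1/2}r\to0$ and $\kappa=o(n_1^{1/2})$.*

*(a) Then $(\widehat{ATT}-ATT)/\hat V^{1/2}\to N(0,1)$ in distribution, and $\hat V=O_P(1/n_1)$.*

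*(b) Suppose also that $n_1r=o(\kappa)$ and $n^{-1}\sum_{S_i=1}\{\tilde m(L_i)-m_0(L_i)\}^2\to0$ in probability. Then the average of (3) and its version with the halves exchanged equals*
$$ATT+\frac1{n_1}\sum_iA_i\{Y_i-m_0(L_i)-ATT\}+o_P(n_1^{-1/2}).$$

The variance of the leading term in (b) is asymptotically equivalent to the efficiency bound of Hahn (1998) as $p_1\to0$. No rate of convergence is required of $\tilde m$.

If $\lambda$ is chosen to give the smaller $r$, the condition $n_1^{1/2}r\to0$ holds whenever
$$J=o\{\max(\sqrt n/\log n,\ n/n_1)\}.\tag{5}$$
When the first entry of the maximum is larger, this is immediate from (4). When the second is larger, $n_1\le\sqrt n\log n$, so $n_1^{1/2}p_1\to0$ as well.

### 2.4 Lower Bounds

Put
$$\rho=\min\{1,(J/n)^{1/2}\}\,\min\{1,(J/n_1)^{1/2}\}.$$

**Theorem 3.** *For every $\epsilon>0$ there are constants $c=c(\epsilon)>0$ and $C=C(K)$ such that*
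$$c\,(n_1^{-1/2}+J^{-\epsilon}\rho)\ \le\ \inf_TR(T)\ \le\ C\,(n_1^{-1/2}+\rho\log n),$$
*where the infimum is over all estimators. If $J\ge n_1^{1+\epsilon}$, both $J^{-\epsilon}$ and $\log n$ can be removed. The lower bounds also hold for the maximal expected length of any interval with coverage at least 95% throughout $\mathcal P$.*

**Theorem 4.** *For every $\epsilon\in(0,1)$ and $q>0$ there is $c=c(\epsilon,q)>0$ such that, if $n\le J^q$, every weighting estimator satisfies*
$$R(T)\ge c\,\min(1,\ J^{1-\epsilon}/n_1).$$

The power of $J$ in Theorem 4 does not depend on $q$. No polynomial increase in the number of unexposed subjects improves it.

Both lower bounds use a fixed number of categorical confounders with many levels. The propensity model has main effects only, and the outcome regression is an interaction of all the factors.

### 2.5 Computation

Program (2) is convex in $g$, but evaluating $\Psi$ requires a nonconvex search over $\mathcal H$, as does Step 1. There is evidence that some such difficulty is unavoidable.

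In the noisy $k$-XOR problem there are hidden independent fair signs $x_{s,j}$, for $1\le s\le k$ and $0\le j\le d$. Given these signs, the equations are independent. Each consists of uniform indices $j_1,\dots,j_k\in\{0,\dots,d\}$ and a sign $y$. The conditional mean of $y$ is $\frac12\prod_sx_{s,j_s}$ in the planted case and zero in the null case.

**XOR conjecture.** For every $M$ there is $k\ge2$ such that no randomized algorithm running in time polynomial in $d$, given $d^M$ equations, distinguishes the two cases with error probabilities tending to zero.

This is a form of the sparse noisy parity assumption (Alekhnovich, 2003). Known polynomial-time algorithms need about $d^{k/2}$ equations; see Kothari et al. (2017) for supporting lower bounds.

**Proposition 5.** *Assume the XOR conjecture. Let $n=n_1^\gamma$ and $J=\lfloor n_1^\beta\rfloor$, with fixed $\gamma>1$ and $0<\beta\le\gamma$. For every $\epsilon\in(0,1)$, no polynomial-time estimator has $R(T)=o\{\min(1,J^{1-\epsilon}/n_1)\}$ as $n\to\infty$.*

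Theorems 1–4 do not use the conjecture.

## 3 Asymptotic Calculations

Let $n=n_1^\gamma$ and $J=\lfloor n_1^\beta\rfloor$ with $\gamma>1$. Substitution in Theorems 3 and 4 gives the following conclusions, uniformly over $\mathcal P$.

- The rate $n_1^{-1/2}$ is attainable if $\beta<\max(\gamma/2,\gamma-1)$, and is unattainable if $\beta>\max(\gamma/2,\gamma-1)$.
- Consistent estimation is possible if and only if $\beta<\gamma$.
- No weighting estimator attains the rate $n_1^{-1/2}$ if $\beta>1/2$, and none is consistent if $\beta>1$.

For $\gamma>2$, the first threshold is exact in order for any sequence $J$: the rate $n_1^{-1/2}$ is attainable if and only if $J=O(n/n_1)$. The relevant count is then the number of unexposed subjects per exposed subject.

**Table 1.** Limits on $J$, up to factors $n_1^{o(1)}$. The entries for the best estimator are attained. Those for weighting are upper limits.

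| Scenario | $n$ | Rate $n_1^{-1/2}$, best estimator | Rate $n_1^{-1/2}$, weighting | Consistency, best estimator | Consistency, weighting |
|---|---|---|---|---|---|
| (i) | $n_1^{3/2}$ | $n_1^{3/4}$ | $n_1^{1/2}$ | $n_1^{3/2}$ | $n_1$ |
| (ii) | $n_1^{2}$ | $n_1$ | $n_1^{1/2}$ | $n_1^{2}$ | $n_1$ |
| (iii) | $n_1^{3}$ | $n_1^{2}$ | $n_1^{1/2}$ | $n_1^{3}$ | $n_1$ |
| (iv) | $n_1^{4}$ | $n_1^{3}$ | $n_1^{1/2}$ | $n_1^{4}$ | $n_1$ |

Take scenario (iii) with $J=n_1^{3/2}$. The number of exposed subjects per coefficient tends to zero, and the maximal risk of every IPW estimator stays bounded away from zero. Yet Theorem 2 gives a valid Wald interval of width $O_P(n_1^{-1/2})$.

## 4 Discussion

Under model (1), the number of exposed subjects does not by itself limit how many confounders can be adjusted for. It does limit methods that fix their weights before seeing outcomes. Estimator (3) avoids that limit by using outcomes of unexposed subjects, without assuming a model for them. When $\kappa=0$, the outcomes of all exposed subjects can remain hidden until Step 3.

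The logistic form enters Theorems 1 and 2 only through the Vapnik-Chervonenkis (VC) dimension of the sets $\{(l,t):h(l;\alpha)\ge t\}$. Those theorems therefore hold for any correctly specified class of odds functions, with $J$ replaced by that dimension.

The results have limitations. The upper and lower bounds differ by factors $\log n$ and $J^\epsilon$ when $J<n_1^{1+\epsilon}$. The lower bounds are worst-case statements. For $J<n_1$ they use a subpopulation with fewer exposed subjects than coefficients, as can occur with rare codes, and so they do not contradict Su et al. (2023). Finally, no efficient implementation or numerical study is given. Proposition 5 indicates that an efficient method with the same guarantees would need further assumptions on the confounders or the outcome.

## Appendix A: Proofs of Theorems 1 and 2

In this appendix $C$ depends only on $K$ and may change between lines. Note that $\eta\le K/2$ and $n\eta=Kn_1$. Write $e_i=e(L_i)$, $h_i^0=e_i/(1-e_i)$, $g_i^0=m_0(L_i)$ and $\Delta=\|\hat h-h^0\|$. By (1), $h^0\in\mathcal H$ almost surely. Sections A.1–A.3 condition on $L_1,\dots,L_n$.

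### A.1 Two maximal inequalities

Classify $\alpha$ according to which of the $n^2$ inequalities $\alpha_0+\alpha_1^TL_i\ge\log(j\eta/n)$, $1\le i,j\le n$, hold. By Sauer's lemma for halfspaces there are at most $(n^2+1)^{J+2}$ classes. One representative from each class gives an $\eta/n$-net of $\mathcal H$ in the maximum norm.

Call a set $\mathcal U\subset[-\eta,\eta]^n$ *small* if it has a $2\eta/n$-net in the maximum norm with log cardinality at most $CJ\log n$. Then $\mathcal H-\mathcal H$ is small. So are the sets of vectors $(u_i)$ and $(u_i^2/\eta)$, where $u_i=h_i/(1+h_i)-e_i$ and $h\in\mathcal H$, because these maps are 2-Lipschitz in each coordinate.

**Lemma A1.** *Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le C$ and $EX_i^2\le v$. For a small set $\mathcal U$ and any $\nu>0$,*
$$E\sup_{u\in\mathcal U}\Big\{\Big|\sum_iX_iu_i\Big|-\nu\|u\|^2\Big\}\le C(v/\nu+\eta)J\log n+C\nu\eta^2.\tag{6}$$
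*Moreover,*
$$E\sup_{h\in\mathcal H}\Big|\sum_iX_ih_i\Big|\le C\eta(nJ)^{1/2}.\tag{7}$$

*Proof.* Replacing $u$ by a net point changes the expression in (6) by at most $C\eta+C\nu\eta^2$. Put $s=\min\{\nu/v,1/(C\eta)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\exp\Big\{\pm s\sum_iX_iu_i-s\nu\|u\|^2\Big\}\le\exp\{(s^2v-s\nu)\|u\|^2\}\le1.$$
Sum over the net and both signs, and apply Jensen's inequality. The expected maximum over the net is at most $Cs^{-1}J\log n$, which proves (6).

For (7), it suffices to consider vectors $h$ given by some $\alpha$. Write $h_i=\int_0^\eta1\{h(L_i;\alpha)\ge t\}\,dt$. The sets in the integrand are halfspaces, whose VC dimension is $J+1$. For a family of sets of VC dimension $V$, Dudley's entropy bound gives $E\sup_I|\sum_{i\in I}X_i|\le C(nV)^{1/2}$ (Devroye and Lugosi, 2001, Chapters 3–4). Integrating over $t$ proves (7). ∎

### A.2 Error of the fitted odds

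Let $u_i=\hat h_i/(1+\hat h_i)-e_i$. Comparing $\hat h$ with $h^0$ in Step 1 gives
$$\sum_i(1-S_i)u_i^2\le2\sum_i(1-S_i)(A_i-e_i)u_i.$$
Therefore
$$\tfrac14\|u\|^2\le\Big\{2\sum_i(1-S_i)(A_i-e_i)u_i-\tfrac18\|u\|^2\Big\}+\Big\{\sum_i\eta(S_i-\tfrac12)\frac{u_i^2}\eta-\tfrac18\|u\|^2\Big\}.$$
The vector $(u_i^2/\eta)$ has norm at most $\|u\|$. Thus (6) applies to both terms, with $v\le C\eta$ and $\nu=1/8$. Since $\Delta\le(1+\eta)^2\|u\|$,
$$E\Delta^2\le C\eta J\log n.\tag{8}$$
In addition, $\Delta^2\le n\eta^2$ always.

### A.3 The bias term

Define
$$B=\sum_iS_i(1-e_i)(h_i^0-\hat h_i)(g_i^0-\hat g_i).$$

**Lemma A2.** *For either value of $\lambda$, $E\Psi(g^0)\le Cn_1r$ and $E|B|\le Cn_1r+4\kappa$.*

*Proof.* Because $1-e_i=1/(1+h_i^0)$,
$$|1/(1+\hat h_i)-(1-e_i)|\le|\hat h_i-h_i^0|.\tag{9}$$
Hence $B$ differs from $D(h^0,g^0)-D(h^0,\hat g)$ by at most $2\Delta^2$. For every $g$, $|D(h^0,g)|\le\Psi(g)+\lambda\Delta^2$. Comparing $\hat g$ with $g^0$ in (2) gives $\Psi(\hat g)\le\Psi(g^0)+4\kappa$. It follows that
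$$|B|\le2\Psi(g^0)+2(\lambda+1)\Delta^2+4\kappa.\tag{10}$$

Next put $\zeta_i=S_i(1-e_i)g_i^0-(1-S_i)(1-A_i)Y_i$. These variables are independent and centered, and lie in $[-1,1]$. By (9) and the Cauchy-Schwarz inequality,
$$|D(h,g^0)|\le\Big|\sum_i\zeta_i(h_i-\hat h_i)\Big|+\Delta\|h-\hat h\|.\tag{11}$$

Suppose $\lambda=\eta^{-1/2}$. Since $\Delta x\le\lambda x^2/2+\Delta^2/(2\lambda)$,
$$\Psi(g^0)\le\sup_{u\in\mathcal H-\mathcal H}\Big\{\Big|\sum_i\zeta_iu_i\Big|-\frac\lambda2\|u\|^2\Big\}+\frac{\Delta^2}{2\lambda}.$$
By (6) and (8), both $E\Psi(g^0)$ and $(\lambda+1)E\Delta^2$ are at most $C\eta^{1/2}J\log n\le Cn_1r$.

Suppose $\lambda=0$. Then (11) gives $\Psi(g^0)\le2\sup_{h\in\mathcal H}|\sum_i\zeta_ih_i|+n\eta^2$. By (7), both $E\Psi(g^0)$ and $E\Delta^2$ are at most $C\eta(nJ)^{1/2}+n\eta^2\le Cn_1r$.

In each case (10) completes the proof. ∎

### A.4 Proof of Theorem 1

Let
$$\phi_i=\{A_i-(1-A_i)\hat h_i\}(Y_i-\hat g_i)-A_i\,ATT.$$
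Before truncation, $N_1(\widehat{ATT}-ATT)=\sum_iS_i\phi_i$ when $N_1>0$.

Let $\mathcal G$ be generated by all confounders, all coins and the training data. The vectors $\hat h$ and $\hat g$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\phi_i$ in the analysis half are therefore independent, with means
$$\bar\phi_i=e_i\delta_i+(1-e_i)(h_i^0-\hat h_i)(g_i^0-\hat g_i),\qquad\delta_i=m_1(L_i)-m_0(L_i)-ATT.$$
Consequently
$$\sum_iS_i\phi_i=\sum_iS_i(\phi_i-\bar\phi_i)+\sum_iS_ie_i\delta_i+B.\tag{12}$$

Since $|\phi_i|\le4A_i+2\eta$, the first sum has second moment at most $Cn_1$. The second sum has i.i.d. terms, which are centered by the definition of the ATT. Its second moment is at most $16n\eta^2\le Cn_1p_1$. With Lemma A2,
$$E\Big|\sum_iS_i\phi_i\Big|\le C(n_1^{1/2}+n_1r).$$

Finally, $N_1$ is binomial with mean $n_1/2$, so $P(N_1<n_1/4)\le8/n_1$ by Chebyshev's inequality. On that event the error is at most 4. Truncation never increases the error, and the theorem follows. ∎

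### A.5 Proof of Theorem 2

(a) Let $s_n^2=\sum_iS_i\mathrm{Var}(\phi_i\mid\mathcal G)$. Then
$$\sum_iS_ie_i\mathrm{Var}(Y\mid A=1,L=L_i)\le s_n^2\le Cn_1.$$
The left side has mean at least a positive multiple of $n_1$, and variance at most $n\eta^2$. Hence $s_n^2/n_1$ is bounded away from zero with probability tending to one.

The $\phi_i$ are bounded. By the Berry-Esseen theorem, applied given $\mathcal G$, the first sum in (12) divided by $s_n$ converges to $N(0,1)$. The other two terms are $o_P(n_1^{1/2})$, because $p_1\to0$ and $n_1r+\kappa=o(n_1^{1/2})$. The variance assumption keeps $|E(Y\mid A=1)|$ away from 1 and thus keeps $|ATT|$ away from 2. So truncation is inactive with probability tending to one.

Given $\mathcal G$, the sum $\sum_iS_i\phi_i^2$ has mean $s_n^2+\sum_iS_i\bar\phi_i^2$ and variance at most $Cn_1$. Since $|\bar\phi_i|\le C\eta$, it equals $s_n^2+o_P(n_1)$. Replacing $ATT$ by $\widehat{ATT}$ changes it by at most $CN_1|\widehat{ATT}-ATT|=o_P(n_1)$. Thus $N_1^2\hat V/s_n^2\to1$ in probability, which proves (a).

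(b) Taking $h=\hat h$ shows that $\Psi\ge0$. Comparing $\hat g$ with $g^0$ in (2) then gives
$$\frac1n\sum_iS_i\{\hat g_i-\tilde m(L_i)\}^2\le\frac{\Psi(g^0)}\kappa+\frac1n\sum_iS_i\{g_i^0-\tilde m(L_i)\}^2=o_P(1).$$
Hence $\sum_iS_i(\hat g_i-g_i^0)^2=o_P(n)$.

Put $\phi_i^0=A_i(Y_i-g_i^0-ATT)$. Given $\mathcal G$, the sum $\sum_iS_i(\phi_i-\phi_i^0)$ has mean $B$ and variance at most
$$\eta\sum_iS_i(\hat g_i-g_i^0)^2+4n\eta^2=o_P(n_1).$$
Therefore $\widehat{ATT}-ATT=(2/n_1)\sum_iS_i\phi_i^0+o_P(n_1^{-1/2})$. Averaging with the same expansion for the other half proves (b). ∎

## Appendix B: Proofs of Theorems 3 and 4

### B.1 A family of laws

Fix an integer $k\ge2$ with $J\ge2k$. Put $d=\lfloor J/(2k)\rfloor$, so that $d\ge J/(4k)$, and put $b=1/(2k)$. Let $\pi\in(0,1]$ and $\theta\in[-1,1]$, and let $\sigma=(\sigma_{s,j})$ be a $k\times d$ array of signs.

Draw $A$ with $P(A=1)=p_1$. Independently, a subject is *active* with probability $\pi$. Inactive subjects have $L=0$ and $Y=0$.

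An active subject has $k$ categorical confounders, which are independent given $A$. Factor $s$ has level $(j_s,z_s)\in\{1,\dots,d\}\times\{-1,1\}$. The index $j_s$ is uniform. Given $j_s$, the sign $z_s$ has mean $b\sigma_{s,j_s}$ if $A=1$ and mean zero if $A=0$. The vector $L$ lists the $2kd$ level indicators, padded with zeros. Put
$$\chi_\sigma(L)=\prod_sz_s\sigma_{s,j_s},\qquad\chi_\sigma(0)=0.$$
Exposed subjects have $Y=0$. Active unexposed subjects have $Y=\pm1$ with conditional mean $\theta\chi_\sigma(L)$.

The odds of exposure are $p_1/(1-p_1)$ for inactive subjects. For active subjects they are
$$\frac{p_1}{1-p_1}\prod_s(1+bz_s\sigma_{s,j_s}).$$
These odds are log-linear in $L$ and at most $2p_1e^{1/2}<4p_1$, so the law belongs to $\mathcal P$. For every $\sigma$,
$$ATT=-\theta\pi b^k.\tag{13}$$

Now draw $\sigma$ uniformly. Call a pair $(s,j)$ *seen* if some active exposed subject has $j_s=j$. Let $\mathcal T$ consist of all exposures, the data of the exposed subjects, and the signs $\sigma_{s,j}$ of the seen pairs. The law of $\mathcal T$ does not depend on $\theta$. The likelihood of the exposed subjects involves only seen signs, so the unseen signs remain independent and fair given $\mathcal T$.

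Let $E_0$ be the event that at most $4n_1\pi$ exposed subjects are active. By Markov's inequality, $P(E_0)\ge3/4$. On $E_0$, the fraction of seen indices in each factor is at most $t=4n_1\pi/d$.

### B.2 Proof of Theorem 3

**Upper bounds.** If $J<n_1$, use Theorem 1 with $\lambda=\eta^{-1/2}$, for which $r=\rho\log n$. If $n_1\le J\le n$, use $\lambda=0$, for which $r\le2\rho$. If $J>n$, then $\rho=1$ and the bound is trivial.

**Reduction to testing.** The lower bounds use the standard comparison of two mixtures, as in Robins et al. (2009). Suppose the data laws under two priors have total variation distance at most $1/2$. Suppose also that the ATT is constant under each prior, and that the two values differ by $G$. Then every estimator has maximal risk at least $G/4$. Under the first prior, a uniformly valid 95% interval contains both values with probability at least $0.4$, so its expected length is at least $0.4G$.

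**The term $n_1^{-1/2}$.** Take $L=0$, and $Y=0$ in the unexposed. In the exposed, take $Y=\pm1$ with mean $0$ or $(4n_1)^{-1/2}$. The chi-squared divergence between the two samples is $\{1+p_1/(4n_1)\}^n-1\le e^{1/4}-1$. Total variation is at most half the square root of this divergence, so it is below $1/2$.

This gives the lower bound $cn_1^{-1/2}$. It also settles the case of bounded $J$, since $\rho\le(J/n_1)^{1/2}$.

**The term involving $\rho$.** Use Section B.1 with $k=\lceil1+1/\epsilon\rceil$ and
$$\pi=\min\Big(1,\frac{d^{1-1/k}}{8n_1}\Big).$$
Compare $\theta=0$ with $\theta=\theta_1>0$, where $\theta_1^2=\min\{1,d/(32n\pi)\}$. The choice of $\pi$ ensures $(2t)^k\le1/d$.

Condition on $\mathcal T$ and suppose $E_0$ holds. Let $n_0\le n$ be the number of unexposed subjects. Given $\sigma$, each has likelihood ratio $1+\theta_1Y\chi_\sigma(L)$ with respect to its law at $\theta=0$, and that law does not depend on $\sigma$.

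Let $\sigma$ and $\sigma'$ be conditionally independent copies given $\mathcal T$, and put $Q_s=d^{-1}\sum_j\sigma_{s,j}\sigma'_{s,j}$. One plus the conditional chi-squared divergence equals
$$E\Big(1+\pi\theta_1^2\prod_sQ_s\Big)^{n_0}\le E\exp\Big(\frac d{32}\prod_s|Q_s|\Big)\le\frac1k\sum_sE\exp\Big(\frac d{32}|Q_s|^k\Big).\tag{14}$$
The last step uses the arithmetic-geometric mean inequality and convexity of the exponential.

Write $Q_s=t_s+U_s$. Here $t_s\le t$ is the fraction of seen indices, and $dU_s$ is a sum of at most $d$ independent fair signs. If $|U_s|\le t$, then $|Q_s|^k\le(2t)^k$. Otherwise $|Q_s|^k\le Q_s^2\le4U_s^2$. In both cases
$$|Q_s|^k\le1/d+4U_s^2.$$
For an independent standard normal $Z$,
$$E\exp(dU_s^2/8)=E\exp(Zd^{1/2}U_s/2)\le E\exp(Z^2/8)=(4/3)^{1/2}.$$
Thus (14) is at most $e^{1/32}(4/3)^{1/2}<1.2$, and the conditional total variation distance is below $1/4$. Adding $P(E_0^c)\le1/4$ shows that the unconditional distance is at most $1/2$.

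By (13), the two values of the ATT differ by
$$G=b^k\min\big[\pi,\ \{\pi d/(32n)\}^{1/2}\big].$$
Since $\pi\ge cJ^{-1/k}\min(1,J/n_1)$ and $n_1\le n$, it follows that $G\ge cJ^{-\epsilon}\rho$. If $J\ge n_1^{1+\epsilon}$, then $J^{1-1/k}\ge n_1$, so $\pi\ge c$ and $G\ge c\rho$. ∎

### B.3 Proof of Theorem 4

For bounded $J$, the lower bound $cn_1^{-1/2}$ suffices. Otherwise use Section B.1 with a fixed integer $k>\max(2,2q/\epsilon)$ and
$$\pi=\min\{1,\ d^{1-\epsilon}/(8n_1)\}.\tag{15}$$
Then $t\le d^{-\epsilon}/2$.

Call two active unexposed subjects *separated* if, in some factor, their indices differ and at least one of these indices is unseen. Given $\mathcal T$, on $E_0$, a given pair fails to be separated with probability at most $(t+1/d)^k\le(2d^{-\epsilon})^k$.

Let $E_1$ be the event that all such pairs are separated. It depends only on the confounders and exposures. Since $n\le J^q$, a union bound gives $P(E_1)\ge1/2$ for all large $J$.

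Let $I$ be the set of active unexposed subjects, and put $\|c_I\|^2=\sum_{i\in I}c_i^2$. Condition on all confounders, all exposures, the seen signs, and any random numbers used by $T$. The coefficients are then fixed, and the unseen signs are still independent and fair.

On $E_1$, the variables $\chi_\sigma(L_i)$, $i\in I$, are orthonormal, because the product of any two contains some unseen sign exactly once. Hence
$$E\Big\{1_{E_1}\Big|\sum_{i\in I}c_i\chi_\sigma(L_i)\Big|\Big\}\le E\|c_I\|.\tag{16}$$

The joint law of $\sigma$, the confounders and the exposures does not depend on $\theta$. At $\theta=0$, the ATT is zero and the $Y_i$, $i\in I$, are independent fair signs. By symmetry and Khintchine's inequality,
$$R(T)\ge E\Big|c_0+\sum_{i\in I}c_iY_i\Big|\ge E\Big|\sum_{i\in I}c_iY_i\Big|\ge E\|c_I\|/\sqrt3.\tag{17}$$

At $\theta=\pm1$, the estimator equals $T_\pm=c_0\pm\sum_{i\in I}c_i\chi_\sigma(L_i)$, and the ATT equals $\mp\pi b^k$. The triangle inequality gives
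$$2\pi b^k\le|T_++\pi b^k|+|T_--\pi b^k|+2\Big|\sum_{i\in I}c_i\chi_\sigma(L_i)\Big|.$$
Multiply by $1_{E_1}$, take expectations, and use (16) and (17). This yields $\pi b^k\le(2+2\sqrt3)R(T)$, and (15) completes the proof. ∎

## Appendix C: Proof of Proposition 5

Suppose such an estimator $T$ exists. Fix integers $q>\gamma/\beta$ and $\ell>q/\epsilon$, and take the $k$ supplied by the conjecture for $M=q+\ell+1$.

Use Section B.1 with $\pi$ as in (15). Since $\beta\le\gamma$, every large $d$ corresponds to some $n$, and $n\le d^q$ for large $d$. By assumption, $R(T)=o(\pi b^k)$.

Given an XOR instance and a guess $(\tilde x_s)$ of the $k$ signs $(x_{s,0})$, construct a data set as follows.

1. Draw all exposures and activity indicators, and the indices of the active exposed subjects. Draw fresh fair signs $\sigma_{s,j}$ for the seen pairs, and use them to draw the $z_s$ of those subjects.
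2. For each active unexposed subject, draw provisional uniform indices. Let $F$ be the set of factors in which the provisional index is seen, and keep the indices in those factors.
3. For that subject, scan the unused equations until one has index $0$ in every factor in $F$ and an unseen nonzero index in every other factor. Give the subject these unseen indices.
4. Draw fair signs $z_s$ for the subject. With $y$ the sign of the selected equation, set $Y=y\prod_sz_s\prod_{s\in F}\tilde x_s\sigma_{s,j_s}$.

First suppose the supply of equations is unlimited. Define $\sigma_{s,j}=x_{s,j}$ for the unseen pairs. The resulting array $\sigma$ is uniform and independent of which pairs are seen, and each subject's indices are uniform. In the planted case with the correct guess, the data therefore follow the mixture of Section B.1 with $\theta=1/2$. In the null case they follow the mixture with $\theta=0$, whatever the guess.

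On $E_0$, the probability that some subject has $|F|>\ell$ is at most $n2^kd^{-\epsilon\ell}\to0$. Here $P(E_0)\to1$, because $n_1\pi\to\infty$. When $|F|\le\ell$, each equation is accepted with probability at least $c_kd^{-\ell}$, for a constant $c_k>0$. The expected number of equations needed is then $O(d^{q+\ell})$. So $d^M$ equations suffice with probability tending to one.

Run $T$ for each of the $2^k$ guesses, and declare the instance planted if some run gives $|T|>\pi b^k/4$. By (13) and Markov's inequality, both error probabilities tend to zero. The procedure runs in polynomial time, which contradicts the conjecture. ∎
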